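# A Least-Squares Proof of the Minimal Projection Theorem for Multi-Area Reserve Sizing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cho and Papavasiliou showed that, in a transportation network model, zonal reserves can cover given imbalances if and only if they satisfy two inequalities for each connected set of zones. We give a short, self-contained proof, assuming only that every link has a nonempty interval of admissible flows. We choose the dispatch that minimizes the sum of squared power balance mismatches. If a mismatch remains, a connected component of the zones in surplus, or of those in deficit, violates its inequality. The argument changes one variable at a time and uses no induction, augmenting paths, duality or flow theorem. The identity behind it also shows that the description is minimal, provided that the flow intervals have positive length and the imbalances are allowed to vary.**

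***Index Terms*—Multi-area reserve sizing, projection, network flows, Gale–Hoffman inequalities, least squares**

## I. Introduction

European regulation requires transmission system operators to size their reserves against probabilistic targets [1]. When several zones share reserves over a congested network, this leads to a two-stage chance-constrained problem [2]: capacities are chosen first, and activations and flows are chosen once the imbalances are known. Cho and Papavasiliou [3] solve sample approximations of realistic size by eliminating the second stage and applying the integer programming techniques of [4]. The elimination rests on their main result, Theorem 2.1 of [3], which describes the feasible reserves by inequalities indexed by connected sets of zones. Its proof takes two appendices, with four lemmas and two inductive constructions.

Descriptions of this type go back to the feasibility theorems of Gale [5] and Hoffman [6], from which the result of [3] can be deduced. Prékopa and Boros [7] use the Gale–Hoffman inequalities for stochastic networks, including cooperating power systems. Wallace and Wets [8] identify the redundant inequalities by a connectedness criterion, and Joormann, Orlin and Pfetsch [9] relate connected cuts to irreducible infeasible subsystems. A deduction from [5] or [6], however, leaves the difficulty inside the cited theorem. The simplest complete proof of that theorem known to us [10, Theorem 11.2] minimizes the sum of the absolute node excesses and then argues with paths in a residual graph. A recent proof of the integer version, by Li and DeVos [11], proceeds through jump systems.

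In this paper, we keep the extremal choice made in [10], but minimize a sum of squares. The paths then become unnecessary. A violated set can be read from the signs of the mismatches, and it is connected by construction.

Least squares is an established tool in this area. Dax [12] uses it to prove Farkas' lemma. The idea closest to ours is Fujishige's observation that the level sets of the minimum-norm base of a polymatroid are tight [13]. Awerbuch and Leighton [14] analyze link-by-link balancing through a potential function, McCormick [15] characterizes least infeasible flows by cuts, and [16] develops a least-squares network flow algorithm. We claim neither the theorem nor this tool as new. Our contribution is the direct proof that results from combining them, which relies on none of the results above.

Section II states the model. Section III proves the projection theorem and its minimality. Section IV compares the argument with existing proofs, and Section V concludes.

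## II. Problem Formulation

Let $\mathcal G(Z,E)$ be a finite directed graph of zones and links. Zone $z$ has an imbalance $\delta_z\in\mathbb R$, upward and downward reserves $r_z^+,r_z^-\ge 0$, and an activation $p_z$. Link $e$ joins two distinct zones and carries a flow $f_e$, with real limits $T_e^+$ and $T_e^-$. We assume throughout that $-T_e^-\le T_e^+$, which covers the nonnegative capacities of [3].

The set $F$ consists of all $(r^+,r^-,p,f)$ with $r^+,r^-\ge0$ that satisfy

$$p_z+\delta_z=\sum_{e=(z,\cdot)\in E}f_e-\sum_{e=(\cdot,z)\in E}f_e,\qquad z\in Z,\tag{1}$$

$$-r_z^-\le p_z\le r_z^+,\qquad z\in Z,\tag{2}$$

$$-T_e^-\le f_e\le T_e^+,\qquad e\in E.\tag{3}$$

The chance constraints of [3] involve two one-sided sets. The set $F^+$ contains those $r^+\ge0$ for which some $(p,f)$ satisfies (1), (3) and $p\le r^+$. The set $F^-$ is defined likewise, with $p\ge -r^-$.

For a vector $x$ and $S\subseteq Z$, we write $x(S)=\sum_{z\in S}x_z$. A link $(v,w)$ *leaves* $S$ if $v\in S$ and $w\notin S$, and *enters* $S$ if $v\notin S$ and $w\in S$. The next two definitions follow [3].

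*Definition 2.1 (Connected Vertex Set):* $\mathcal W(\mathcal G)$ is the family of nonempty sets $S\subseteq Z$ that induce a connected subgraph when the directions of the links are ignored.

*Definition 2.2 (Maximum Input/Output Flow):* For $S\subseteq Z$,

$$I(S)=\sum_{e\text{ leaves }S}T_e^-+\sum_{e\text{ enters }S}T_e^+,\qquad O(S)=\sum_{e\text{ leaves }S}T_e^++\sum_{e\text{ enters }S}T_e^-.\tag{4}$$

These quantities are denoted by $I(S|E)$ and $O(S|E)$ in [3].

*Example 1 (Three Zones):* Consider the links $(1,2)$ and $(2,3)$, with limits $2$ and $1$ respectively in both directions. Every nonempty set of zones except $\{1,3\}$ belongs to $\mathcal W(\mathcal G)$. We have $O(\{1\})=2$, $O(\{2\})=3$ and $O(\{1,2\})=1$.

Finally, $F_r$ is the set of all $(r^+,r^-)\ge0$ that satisfy

$$r^-(S)\ge\delta(S)-O(S),\qquad S\in\mathcal W(\mathcal G),\tag{5}$$

$$r^+(S)\ge-\delta(S)-I(S),\qquad S\in\mathcal W(\mathcal G).\tag{6}$$

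Thus $F_r=F_r^+\times F_r^-$, where $F_r^+=\{r^+\ge0:(6)\}$ and $F_r^-=\{r^-\ge0:(5)\}$.

## III. Minimal Projection Formulation

### A. Projection

*Theorem 3.1 (Theorem 2.1 of [3]):* $Proj_{(r^+,r^-)}(F)=F_r$.

*Proof.* Fix $r^+,r^-\ge0$, and let $B$ be the nonempty compact box of all $(p,f)$ satisfying (2) and (3). Define the *mismatch*

$$m_z=p_z+\delta_z-\sum_{e=(z,\cdot)\in E}f_e+\sum_{e=(\cdot,z)\in E}f_e,$$

so that (1) reads $m=0$. When we sum over a set $S$, the links inside $S$ cancel, and we obtain

$$m(S)=\big[\delta(S)-O(S)-r^-(S)\big]+\sigma(S),\tag{7}$$

where

$$\sigma(S)=\sum_{z\in S}(p_z+r_z^-)+\sum_{e\text{ leaves }S}(T_e^+-f_e)+\sum_{e\text{ enters }S}(T_e^-+f_e).$$

Every term of $\sigma(S)$ is nonnegative on $B$. Notice also a symmetry: negating $\delta,p,f$ and exchanging the superscripts $+$ and $-$ preserves (1)–(3), negates $m$, and exchanges (5) with (6).

First, suppose that $m=0$ at some point of $B$. Then (7) gives (5), and the symmetry gives (6).

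Conversely, suppose that (5) and (6) hold, and choose $(p,f)\in B$ minimizing $\sum_z m_z^2$. Assume that some mismatch is positive, and let $S\in\mathcal W(\mathcal G)$ be a connected component of the subgraph induced by $\{z:m_z>0\}$. By (5) and (7), $\sigma(S)\ge m(S)>0$, so some term of $\sigma(S)$ is positive.

- If it is the term of a zone $z\in S$, we can lower $p_z$ by a small $t>0$ within $B$. The objective changes by $-2tm_z+t^2$, and $m_z>0$.
- If it is the term of a link between $v\in S$ and $w\notin S$, we can send a small additional amount $t>0$ from $v$ to $w$ on that link within $B$. The objective changes by $-2t(m_v-m_w)+2t^2$, and $m_v>0\ge m_w$ because $S$ is a component.

In both cases the change is negative for small $t$, which contradicts minimality. Hence $m\le0$. By the symmetry, the same minimizer has $m\ge0$. Therefore $m=0$ and $(r^+,r^-,p,f)\in F$. Q.E.D.

*Corollary 3.2 (Corollary 2.2 of [3]):* $F^+=F_r^+$ and $F^-=F_r^-$.

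*Proof.* We have $F^+=Proj_{r^+}(F)$, since the missing lower bound on $p_z$ is met by taking $r_z^-=|p_z|$. By Theorem 3.1, this is the projection of $F_r^+\times F_r^-$ onto its first factor. It equals $F_r^+$, because $F_r^-$ contains all sufficiently large vectors and is thus nonempty. The other equality is symmetric. Q.E.D.

Both statements extend to limits equal to $+\infty$. For given reserves, a feasible dispatch remains feasible when the infinite limits are replaced by a sufficiently large number, and satisfied inequalities (5)–(6) remain satisfied.

*Example 2 (Least-Squares Dispatch):* In Example 1, let $\delta=(2,2,-1)$, $r^-=(0,1,1)$ and $r^+=0$. By (7), $m_1+m_2\ge2$ on $B$. The dispatch $p=(0,-1,0)$, $f_{(1,2)}=f_{(2,3)}=1$ has $m=(1,1,0)$, so it minimizes the sum of squares. The zones in surplus form the set $\{1,2\}$, whose inequality (5) reads $1\ge3$ and is violated.

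### B. Minimality

Theorem 2.3 and Corollary 2.4 of [3] state that the description is minimal. The proof given there treats $\delta$ as a free parameter and uses positive capacities. Some such conditions are needed. If $\delta=0$ and the limits are nonnegative, every inequality follows from $r^+,r^-\ge0$. If a network has two zones and one link of zero capacity, the inequality for the pair is the sum of those for the single zones. We therefore make the conditions explicit.

*Theorem 3.3:* Suppose that $T_e^++T_e^->0$ for all $e\in E$, and let $S\in\mathcal W(\mathcal G)$. If $\delta_z>O(\{z\})$ for all $z\in S$, then some $(r^+,r^-)\ge0$ violates (5) for $S$ and satisfies every other inequality of (5)–(6). The same holds for (6) if $-\delta_z>I(\{z\})$ for all $z\in S$.

*Proof.* By the symmetry, it suffices to treat (5). Take $r^+$, and $r_z^-$ for $z\notin S$, so large that every inequality containing one of these variables holds for all nonnegative values of the others. Only the inequalities (5) for sets $S'\subseteq S$ remain.

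Set $f_e=T_e^+$ on links leaving $S$ and $f_e=-T_e^-$ on links entering $S$. Put every other flow at the midpoint of its interval. For a small $\eta>0$ and each $z\in S$, choose $p_z$ so that $m_z=\eta$. Then $p_z\le\eta-\delta_z+O(\{z\})<0$, so we may set $r_z^-=-p_z$. For $S'\subseteq S$, identity (7) becomes

$$\delta(S')-O(S')-r^-(S')=\eta|S'|-\sigma(S').$$

Since $\sigma(S)=0$, the inequality for $S$ is violated. If $\emptyset\ne S'\subsetneq S$, then some link $e$ joins $S'$ to $S\setminus S'$, because $S$ is connected. Its flow is at the midpoint, so $\sigma(S')\ge(T_e^++T_e^-)/2>0$. For sufficiently small $\eta$, the inequalities for all such $S'$ therefore hold. Q.E.D.

*Corollary 3.4 (Theorem 2.3 and Corollary 2.4 of [3]):* If $T_e^++T_e^->0$ for all $e\in E$, then no inequality of (5)–(6) is implied, for all $\delta$, by the other inequalities and nonnegativity. In this sense, the descriptions of $F_r$, $F_r^+$ and $F_r^-$ are minimal.

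*Proof.* Apply Theorem 3.3 with all $\delta_z$ sufficiently large for (5), and with all $-\delta_z$ sufficiently large for (6). Q.E.D.

## IV. Comparison with Existing Proofs

### A. Comparison with Successive Elimination

The proof in [3] projects out the flows and then the activations. In each stage it fixes the variables one by one, and shows by induction that every lower bound on the next variable lies below every upper bound. This requires comparing pairs of vertex sets, which is the purpose of its four lemmas. The proof of Theorem 3.1 selects all variables at once and examines a single set.

The intermediate projection of [3], Claim 2.1.2, is now a special case. Theorem 3.1, applied with zero reserves and imbalances $p+\delta$, shows that a given $p$ admits a flow satisfying (1) and (3) exactly when $-I(S)\le p(S)+\delta(S)\le O(S)$ for all $S\in\mathcal W(\mathcal G)$.

### B. Comparison with Augmenting Paths

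The classical route adds an auxiliary node and joins it to each zone $z$ by an arc with bounds $\delta_z-r_z^-$ and $\delta_z+r_z^+$. One then invokes Hoffman's theorem, distinguishes cuts according to the side that contains the new node, and splits the resulting sets into components. The proof of Hoffman's theorem in [10] has four steps:

1. Minimize the sum of the absolute excesses.
2. Form the residual graph, and show by augmenting along a path that no surplus node can reach a deficit node.
3. Form the set of nodes reachable from a surplus node, and show that its boundary is saturated.
4. Sum the excesses over this set.

This argument can also be run directly on the zones. That removes the reduction, but steps 2 and 3 remain. The proof of Theorem 3.1 retains the analogues of steps 1 and 4, and replaces steps 2 and 3 by the expansion of a square.

The change of objective is what allows this. In Example 2, setting $f_{(1,2)}=0$ gives $m=(2,0,0)$, which minimizes $\sum_z|m_z|$. The only zone in surplus is zone 1, yet $\{1\}$ satisfies (5), so the violated set still has to be found by a search along links with spare capacity. A sum of squares decreases whenever a small amount of surplus moves to a neighbor with a lower mismatch. At its minimum, the surplus has already spread to a saturated boundary.

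Augmenting paths have one advantage: they also yield integral flows for integral data. That property is not part of the theorem of [3], and our argument does not address it.

## V. Conclusion

We have proved the projection theorem of [3] from one summation identity and one least-squares choice. The same identity gives minimality when the flow intervals have positive length and the imbalances are free to vary.

The proof uses the transportation model in an essential way, since each flow has its own bounds and affects only two mismatches. In DC and flow-based models, such as those in [17], a single flow generally cannot be changed alone. Future work could examine which inequalities the least-squares mismatch produces in that setting.
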